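# How Fast Can Dimension Independent Sampling Be? An Epigraph Viewpoint on Nonsmooth Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a posterior at temperature $\beta$ with an $m$-strongly convex regularizer and convex $G$-Lipschitz losses, and let $\kappa=G^2/(\beta m)$. Freund, Ma and Zhang showed that Langevin algorithms sample it to KL accuracy $\epsilon$ with $O(\kappa/\epsilon)$ full or stochastic gradients, in any dimension. Later work made the dependence on $\epsilon$ logarithmic but remained linear in $\kappa$. We prove that for $n$ convex losses, $\widetilde O(\sqrt{n\kappa})$ first-order queries to single losses suffice. The algorithm starts from the prior, and its cost is polylogarithmic in $1/\epsilon$ and independent of the dimension. The losses may be nonsmooth and need only be Lipschitz in mean square. A lower bound shows that this rate is optimal for the class, up to logarithms, for every $n$. When each loss is $G$-Lipschitz, preprocessing lowers the cost of each further decorrelated sample to $\widetilde O(n+\sqrt\kappa)$.

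## 1 Introduction

Fitting a model and sampling its posterior both come down to evaluating losses on data points. For convex Lipschitz losses, the number of evaluations used by stochastic gradient descent does not involve the dimension. Freund, Ma and Zhang [1] proved the same for Langevin algorithms. Their Theorems 1 and 2 reach KL accuracy $\epsilon$ in $5\kappa/\epsilon$ steps, with full and with stochastic gradients respectively. They asked whether acceleration could improve such bounds.

Acceleration meets two obstacles here. The losses are not smooth, and momentum amplifies the noise of stochastic gradients. This leaves the following question.

> *How many queries to single data points does dimension independent sampling require?*

For $n$ convex losses that are Lipschitz in mean square, we show that the answer is $\sqrt{n\kappa}$ up to logarithms (Theorems 1 and 2). At the temperature $\beta=1/n$ used in [1], this is $\widetilde O(G/\sqrt m)$ passes over the data. The stochastic gradient bound of [1] is $5G_\ell^2/(m\epsilon)$ passes, where $G_\ell\ge G$ is the largest Lipschitz constant of a single loss. For linear models on whitened data, $G_\ell^2/G^2$ can be of order $d$.

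The gain cannot come from accelerating a full gradient method. Our lower bound implies that every such method needs $\Omega(n\sqrt\kappa)$ single-loss queries in the worst case, which is more by a factor $\sqrt n$.

We give each loss one extra coordinate, held near the graph of that loss by a soft wall. The enlarged distribution is still log-concave. A particle moves in the field of the prior and collides with one randomly chosen wall at a time. Each collision pushes along the normal of a convex function, so convexity controls its effect without smoothness. The collisions also dissipate entropy, which lets us cap their rate even far from equilibrium. Learning a metric for the extra coordinates gives a further gain for repeated sampling (Theorem 3).

## 2 Preliminaries

### 2.1 Problem Classes

The target is
$$p_*(w)\propto\exp\big(-\beta^{-1}(f(w)+g(w))\big),\qquad f(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad w\in\mathbb R^d .$$
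A *query* specifies $(i,w)$ and returns the value and a subgradient of $\ell(\cdot,z_i)$ at $w$.

**Assumption on function $g$**

- **A0.** The function $g$ is $m$-strongly convex and $C^2$ with bounded Hessian. We can draw from the prior and integrate $\ddot w=-\nabla g(w)$.

These operations use no queries, and they are explicit for a normal prior. The Hessian bound enters none of our rates. A nonsmooth Lipschitz penalty, as in the elastic net, is therefore covered by mollifying it: changing $\beta^{-1}g$ uniformly by $\epsilon$ changes $\mathrm{KL}(\cdot\|p_*)$ by at most $2\epsilon$.

**Assumptions on the losses**

- **A1.** Each $\ell(\cdot,z_i)$ is convex.
- **A2$^{\rm MS}$.** For all $w,w'$, $\ \frac1n\sum_i\big(\ell(w,z_i)-\ell(w',z_i)\big)^2\le G^2|w-w'|^2$.
- **A2$^{\rm SG}$.** Each $\ell(\cdot,z_i)$ is $G_\ell$-Lipschitz.

Assumption A2$^{\rm SG}$ is the one in [1, Theorem 2], and it implies A2$^{\rm MS}$ with $G=G_\ell$. Treating $f$ as a single loss ($n=1$) gives the assumptions on $f$ in [1, Theorem 1]. Unlike [1], we use loss values, and for $n>1$ we require each loss to be convex, not only their average. Put
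$$\kappa=\frac{G^2}{\beta m},\qquad \kappa_\ell=\frac{G_\ell^2}{\beta m}.$$

From now on we use the variable $x=\sqrt{m/\beta}\,w$, write $g$ for $\beta^{-1}g$, and set $f_i(x)=\ell(w,z_i)/(n\beta)$. Then $p_*\propto\exp(-g-\sum_if_i)$ and $g$ is $1$-strongly convex. Assumption A2$^{\rm MS}$ says that
$$F=(f_1,\dots,f_n):\mathbb R^d\to\mathbb R^n\quad\text{is $\Gamma$-Lipschitz},\qquad \Gamma=\sqrt{\kappa/n}.$$
Assumption A2$^{\rm SG}$ says that each $f_i$ is $(\sqrt{\kappa_\ell}/n)$-Lipschitz.

We write $\gamma$ for the standard normal law in any dimension, and $c,C$ for positive universal constants. The notation $\widetilde O$ hides powers of the logarithms of $n$, $1+\kappa$, $1+\kappa_\ell$ and $1/\epsilon$, and never of $d$.

### 2.2 Objective Functional and Convergence Criteria

We measure convergence in KL divergence and use the Talagrand and log-Sobolev inequalities [26, Chapter 9].

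**Proposition 1.** If $q$ is $1$-strongly log-concave, then $W_2^2(p,q)\le2\,\mathrm{KL}(p\|q)\le\mathbb E_p|\nabla\ln(p/q)|^2$.

Fix an invertible $n\times n$ matrix $B$ with rows $B_i$. For $y=(x,r)\in\mathbb R^{d+n}$, define the convex functions
$$\phi_i(y)=f_i(x)-\langle B_i,r\rangle .$$
The *lift* $\widehat p$ of a law $p$ is obtained as follows. Draw $x\sim p$, let $e^{\phi_1},\dots,e^{\phi_n}$ be independent standard exponentials, and set $r=B^{-1}(F(x)-\phi)$. Then $\mathrm{KL}(\widehat p\|\widehat p_*)=\mathrm{KL}(p\|p_*)$. A change of variables gives
$$\widehat p_*(y)=p_*(x)\,|\det B|\prod_ie^{\phi_i-e^{\phi_i}}=\exp\Big(-U_0(y)-\sum_ie^{\phi_i(y)}\Big),$$
where $U_0(y)=g(x)+\sum_i\langle B_i,r\rangle+\text{const}$. Thus $\widehat p_*$ is log-concave, and $\nabla U_0$ does not involve the losses.

For a density $\rho$ on $\mathbb R^{d+n}$ and a function $\chi:\mathbb R\to\mathbb R$, let
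$$H(\rho)=\int\rho\ln\rho,\qquad Q_\chi(\rho)=H(\rho)+\mathbb E_\rho\Big[U_0+\sum_i\chi(\phi_i)\Big].$$
In particular $Q_{\exp}=\mathrm{KL}(\cdot\|\widehat p_*)$. The measure $\exp(-U_0-\sum_i\chi(\phi_i))$ has $x$-marginal $p_*\cdot\big(\int e^{s-\chi(s)}ds\big)^n$. So if $\rho$ has $x$-marginal $p$, data processing gives
$$Q_\chi(\rho)\ge\mathrm{KL}(p\|p_*)-n\ln\int e^{s-\chi(s)}ds. \tag{1}$$

## 3 Related Works

**In the Lipschitz continuous case,** [1] builds on the convex-analytic treatment of Langevin algorithms in [2]. The closest later result is that of Gopi, Lee and Liu [3]. They implement the proximal sampler [4, 5] with $O(\kappa_\ell\,\mathrm{polylog})$ value queries to single convex losses, and show that this is nearly optimal in high dimension for algorithms that see only values. Further high-accuracy implementations of the proximal step appear in [6–9]. For Lipschitz potentials their step size is at most of the order of the inverse squared Lipschitz constant, so the resulting bounds are again linear in $\kappa$ or $\kappa_\ell$. Up to logarithms, Theorem 1 improves on $\kappa_\ell$ whenever $n\kappa<\kappa_\ell^2$. At $\beta=1/n$, this holds as soon as $G_\ell^2>m$.

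**In the Lipschitz smooth case,** the bounds of [10, 11] replace the dimension by the trace of a Hessian bound. The samplers of [12, 13] achieve the square root of the condition number from a warm start, with a factor $d^{1/4}$. At fixed conditioning, the dependence on $d$ is subpolynomial [14] but not polylogarithmic [15]. These results do not apply to nonsmooth losses.

**On the techniques.** Using one auxiliary variable per factor is classical [16], and epigraph lifts appear in [17]. Collisions with one factor at a time come from the local bouncy particle sampler [18, 19]. Exact motion in the prior comes from the boomerang sampler [20], and randomized collisions appear in [21].

Lemma 3 adapts Lu's Wasserstein argument for entropy decay of underdamped Langevin dynamics [22], which has also been applied to randomized Hamiltonian Monte Carlo [23, 24]. Our additions are the soft lift of each loss and the capped collision rule, with the estimates that carry Lu's argument over to an algorithm of bounded query rate. The lower bound uses the string guessing argument of [25].

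## 4 Kinetic Algorithm

The parameters are the matrix $B$, a cap $A\ge4$, a horizon $T\ge1$ and a number of rounds $J$. We always choose $B$ so that $f_i$ is $|B_i|$-Lipschitz. Set
$$R=4\sqrt A,\qquad\Lambda=2AR\max_i|B_i|,\qquad a(s)=\min\{e^s,A\},\qquad\lambda(s)=\min\{s_+,R\}.$$
At position $y$ and velocity $v$, write
$$a_i=a(\phi_i(y)),\qquad b_i=a_i|\nabla\phi_i(y)|,\qquad u_i=\frac{\nabla\phi_i(y)}{|\nabla\phi_i(y)|},\qquad\xi_i=\langle v,u_i\rangle .$$

**Algorithm 1 (Kinetic Sampler with Prior Flow and Soft Walls).** Draw $x$ from the prior $\propto e^{-g}$. Repeat the following round $J$ times, and return $x$.

1. Lift $x$ to $y=(x,r)$. Draw $v\sim\gamma$, and draw $\tau$ uniformly from $[0,T]$.
2. For time $\tau$, follow $\dot y=v$, $\dot v=-\nabla U_0(y)$. Interrupt this motion at the events of a Poisson process of rate $n\Lambda$.
3. At each event, draw $i$ uniformly from $\{1,\dots,n\}$ and $\zeta\sim N(0,1)$. With probability $b_i\lambda(\xi_i-\zeta)/\Lambda$, replace $v$ by $v-(\xi_i-\zeta)u_i$.
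4. At time $\tau$, keep $x$ and discard $r$ and $v$.

The probability in step 3 is at most one because $|B_i|\le|\nabla\phi_i|\le\sqrt2|B_i|$.

The lift need not be computed in full. The force on $r$ is constant, and within a round
$$\phi_i(y_t)=\phi_i(y_0)+f_i(x_t)-f_i(x_0)-\langle B_i,r_t-r_0\rangle .$$
It is therefore enough to track $r_t-r_0$. Each event costs two queries, and no other queries are made. For a normal prior and diagonal $B$, an event takes $O(d)$ arithmetic operations, since $r_i$ needs updating only when $i$ is drawn.

We denote the Markov kernel of one round by $P$.

## 5 Kinetic Algorithm in Mean-Square Lipschitz Convex Case

### 5.1 Convergence from the Prior

**Theorem 1.** Assume A0, A1 and A2$^{\rm MS}$, and let $0<\epsilon\le1/2$. There are universal constants $c_0,C_0$ with the following property. Run Algorithm 1 with
$$B=\Gamma I,\qquad T=3,\qquad A=C_0\ln\frac{n(1+\kappa)}\epsilon,\qquad J=\lceil2A^3/c_0\rceil .$$
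Then its output law $p$ satisfies $\mathrm{KL}(p\|p_*)\le\epsilon$. The number of queries is at most twice a Poisson variable of mean
$$O\Big(\sqrt{\frac{nG^2}{\beta m}}\;\ln^{9/2}\frac{n(1+\kappa)}\epsilon\Big).$$

**Ridge Separable Case.** Suppose $\ell(w,z_i)=s_i(w^\top z_i)$ with each $s_i$ convex and $1$-Lipschitz, as for the hinge, logistic and quantile losses. Let $\Sigma_z=\frac1n\sum_iz_iz_i^\top$.

**Corollary 1.** Under A0 and with $\beta=1/n$, KL accuracy $\epsilon$ is reached in $\widetilde O(\sqrt{\|\Sigma_z\|_{\rm op}/m})$ expected passes over the data, where a pass is $n$ queries.

*Proof.* The left side of A2$^{\rm MS}$ is at most $(w-w')^\top\Sigma_z(w-w')$. Apply Theorem 1 with $G^2=\|\Sigma_z\|_{\rm op}$. ∎

The corresponding constant in [1, Theorem 2] is $G_\ell^2=\max_i|z_i|^2\ge\operatorname{trace}\Sigma_z$.

*Proof of Theorem 1.* We analyze one round, for a general $B$, started from a law $p$ with $p/p_*$ bounded. Let $(Y_t,V_t)_{t\le T}$ be the process of steps 2 and 3. Let $\rho_t$ be the law of $Y_t$, and let $p_t$ be its $x$-marginal.

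A collision changes only one component of the velocity, so we begin in one dimension. For a probability law $\nu=h\gamma$ on $\mathbb R$ with finite second moment, define
$$\mathcal J(\nu)=\iint\lambda(\xi-\zeta)\,h(\xi)\ln\frac{h(\zeta)}{h(\xi)}\,\gamma(d\xi)\gamma(d\zeta),$$
$$\mathcal D(\nu)=\iint\lambda(\xi-\zeta)\,\mathsf d\big(h(\xi),h(\zeta)\big)\,\gamma(d\xi)\gamma(d\zeta),$$
where $\mathsf d(s,t)=s\ln(s/t)-s+t\ge0$. Define also the mean impulse
$$\vartheta(\xi)=\mathbb E_{\zeta\sim\gamma}\big[(\xi-\zeta)\lambda(\xi-\zeta)\big]\ge0 .$$

**Lemma 1 (For One Collision).** The function $\vartheta$ is $2R$-Lipschitz, and $|\mathbb E_\gamma\vartheta-1|\le e^{-4A}$. Moreover,
$$\mathcal J(\nu)+\mathbb E_\nu\xi\le-\tfrac12\mathcal D(\nu)+e^{-A}, \tag{2}$$
$$(\mathbb E_\nu\vartheta-1)^2\le CA^2\big(\mathcal D(\nu)+e^{-A}\big). \tag{3}$$

Inequality (2) holds however far $\nu$ is from $\gamma$. This is why the cap on the collision rate does not require a warm start.

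Let $\nu_{i,t}$ be the conditional law of $\xi_i$ given $Y_t$ and $V_t-\xi_iu_i$. Put
$$K^v_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V_t\mid Y_t)\,\|\,\gamma\big),\qquad I_t=\sum_i\mathbb E\big[b_i\mathcal D(\nu_{i,t})\big].$$
Let $\psi(s)=\int_{-\infty}^sa$, so that $a\le\psi\le\exp$.

**Lemma 2 (For Entropy).** For $t\le T$,
$$Q_\psi(\rho_t)+K_t^v+\frac12\int_0^tI_s\,ds\le\mathrm{KL}(p\|p_*)+n\Lambda te^{-A}.$$

The next lemma says that an objective which stays large accelerates $\rho_t$ towards $\widehat p_*$. Put
$$\theta_i=\mathbb E[\vartheta(\xi_i)\mid Y_t],\qquad\mathcal E_t=\sum_i\mathbb E\big[a_i(\theta_i-1)^2\big].$$

**Lemma 3 (For Wasserstein Distance).**
$$\int_0^T(T-t)\,Q_a(\rho_t)\,dt\le\frac12W_2^2(\widehat p,\widehat p_*)+\int_0^T(T-t)\big(2K_t^v+\mathcal E_t\big)\,dt .$$

The three lemmas combine into a bound for one round.

**Proposition 2.** Suppose that either (a) $B=\Gamma I$ and $F$ is $\Gamma$-Lipschitz, or (b) $|B_i|\ge1$ for all $i$. Let $\eta=n(1+\Lambda T)e^{-A}$. There is a universal $c_0\in(0,1]$ such that every $p$ with $K=\mathrm{KL}(p\|p_*)<\infty$ satisfies
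$$\mathrm{KL}(pP\|p_*)\le K-\frac{c_0}{A^2}\Big(K-\frac{W_2^2(\widehat p,\widehat p_*)}{T^2}\Big)+5\eta .$$

Now take $B=\Gamma I$. Couple $x\sim p$ and $x'\sim p_*$ optimally, and lift them with the same exponentials. Then $|r-r'|=|F(x)-F(x')|/\Gamma\le|x-x'|$. By Proposition 1,
$$W_2^2(\widehat p,\widehat p_*)\le2W_2^2(p,p_*)\le4K .$$
With $T=3$, Proposition 2 yields
$$\mathrm{KL}(pP\|p_*)\le\Big(1-\frac{c_0}{2A^2}\Big)\mathrm{KL}(p\|p_*)+5\eta. \tag{4}$$

The sum $\sum_if_i$ has Lipschitz constant at most $\sqrt n\,\Gamma=\sqrt\kappa$. By Proposition 1, the KL divergence of the prior from $p_*$ is at most $\kappa/2$. After $J$ rounds the divergence is at most
$$\frac\kappa2e^{-A}+\frac{10A^2}{c_0}\big(n+24A^{3/2}\sqrt{n\kappa}\big)e^{-A},$$
which is below $\epsilon$ when $C_0$ is large. The total simulated time is at most $3J$, and events occur at rate $n\Lambda=8A^{3/2}\sqrt{n\kappa}$. This gives the query bound. ∎

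*Proof of Proposition 2.* First suppose that $p/p_*$ is bounded. For $\chi=(\psi+a)/2$ and $A\ge4$,
$$\int e^{s-\chi(s)}ds=1-e^{-A}+\frac{Ae^{-A}}{A/2-1}\le1+3e^{-A}.$$
Hence (1) gives
$$Q_\psi(\rho_t)\ge\tfrac12\big(Q_\psi(\rho_t)+Q_a(\rho_t)\big)\ge\mathrm{KL}(p_t\|p_*)-3\eta .$$
Define $\Delta_t=K+4\eta-\mathrm{KL}(p_t\|p_*)$. The right side of Lemma 2 is at most $K+\eta$, so
$$K_t^v+\frac12\int_0^tI_s\,ds\le\Delta_t,\qquad Q_a(\rho_t)\ge2(K+\eta-\Delta_t)-(K+\eta)\ge K-2\Delta_t. \tag{5}$$

We claim that
$$\int_0^T(T-t)\mathcal E_t\,dt\le CA^2T\int_0^T(\Delta_t+\eta)\,dt. \tag{6}$$

In case (a), at every point where $F$ is differentiable and for every vector $e=(e_x,e_r)$,
$$\sum_i\langle u_i,e\rangle^2\le\Gamma^{-2}\,|DF(x)e_x-\Gamma e_r|^2\le2|e|^2 .$$
Given $Y_t$, couple $V_t$ optimally with a standard normal vector. The Lipschitz bound on $\vartheta$ and Proposition 1 give
$$\sum_i(\theta_i-\mathbb E_\gamma\vartheta)^2\le16R^2\,\mathrm{KL}\big(\mathrm{law}(V_t\mid Y_t)\|\gamma\big).$$
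Thus $\mathcal E_t\le32AR^2K_t^v+2nAe^{-8A}$, and (6) follows from (5).

In case (b), we have $a_i\le b_i\le\Lambda$. Jensen's inequality and (3) give $\mathcal E_t\le CA^2(I_t+\eta)$. By (5),
$$\int_0^T(T-t)I_t\,dt=\int_0^T\!\!\int_0^tI_s\,ds\,dt\le2\int_0^T\Delta_t\,dt,$$
so (6) holds again.

Let $\bar\Delta=T^{-1}\int_0^T\Delta_t\,dt\ge0$. Substituting (5) and (6) into Lemma 3 and dividing by $T^2/2$ gives
$$K-W_2^2(\widehat p,\widehat p_*)/T^2\le CA^2(\bar\Delta+\eta).$$
Since $pP=T^{-1}\int_0^Tp_t\,dt$, convexity gives $\mathrm{KL}(pP\|p_*)\le K+4\eta-\bar\Delta$. This proves the bound.

For general $p$, condition on $\{p/p_*\le j\}$ and let $j\to\infty$. The initial divergences converge to $K$. The lifts converge in $W_2$, because $\widehat p$ has a finite second moment. The outputs converge in total variation, so lower semicontinuity of KL finishes the proof. ∎

### 5.2 A Matching Lower Bound

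**Theorem 2.** Let $n\ge1$ and $\kappa\ge C$, and let the prior be normal. There is a dimension $d\le\max\{n,\sqrt{n\kappa}\}$ with the following property. Suppose a randomized algorithm has total variation error at most $1/8$ for all losses satisfying A1 and A2$^{\rm MS}$ and all choices of subgradients. Then on some instance it makes at least $c\sqrt{n\kappa}$ queries in expectation.

By Pinsker's inequality, the same holds at KL accuracy $1/32$. The case $n=1$ shows that a method which sees only $f$ and its subgradients needs $\Omega(\sqrt\kappa)$ full gradients.

*Proof.* We take $g(x)=|x|^2/2$ and draw the instance at random. Let $N$ be the number of queries, and recall that $n\Gamma=\sqrt{n\kappa}$.

*Case $\Gamma\ge12$.* Let $k=\lfloor\Gamma/12\rfloor$, and split $x$ into blocks $x^1,\dots,x^n\in\mathbb R^k$. Draw independent uniform $\sigma^i\in\{\pm1\}^k$ and set
$$f_i(x)=\Gamma\|x^i-\sigma^i\|_\infty .$$
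The blocks are disjoint, so $F$ is $\Gamma$-Lipschitz.

A log-concave law $\propto e^{-U}$ on $\mathbb R^k$ satisfies $\mathbb EU\le\min U+k$, by convexity and integration by parts. For one block, $\min U\le U(\sigma^i)=k/2$. Therefore
$$\mathbb E_{p_*}\|x^i-\sigma^i\|_\infty\le\frac{3k}{2\Gamma}\le\frac18 .$$
The expected fraction of coordinates whose sign differs from $\sigma$ is thus at most $1/8$ under $p_*$, and at most $1/4$ for the algorithm's output.

At a query $(i,x)$, order the coordinates of block $i$ by decreasing $|x^i_j|$, breaking ties by index. The oracle returns the subgradient given by the first coordinate that attains the norm.

To simulate this oracle, reveal the still hidden signs of the block in this order. Stop at the first with $\sigma_j^ix_j^i\le0$, or when none is left. A stopping coordinate has $|x_j^i-\sigma_j^i|=|x_j^i|+1$, which no later coordinate exceeds. So the revealed signs determine the answer.

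Each query reveals at most two new signs in expectation, and the hidden signs remain uniform. The expected fraction of wrong signs is therefore at least $\frac12\big(1-2\mathbb EN/(nk)\big)$. It follows that $\mathbb EN\ge nk/4\ge n\Gamma/96$.

*Case $\Gamma<12$.* Take $d=n$ and $f_i(x)=-\Gamma\sigma_ix_i$ with uniform signs, so that $p_*$ is normal with mean $\Gamma\sigma$ and identity covariance. Let $M$ be the number of coordinates with the correct sign, minus $n/2$.

Under $p_*$, the variable $M$ has mean at least $n\Gamma/25$ and variance at most $n/4$. For large $\kappa$, Chebyshev's inequality gives $M\ge n\Gamma/50$ with probability at least $7/8$. The algorithm's output must then satisfy this with probability at least $3/4$.

The unqueried signs are independent of the output, so $\mathbb EM_+\le(\mathbb EN+\sqrt n)/2$. Hence $\mathbb EN\ge\frac3{100}\sqrt{n\kappa}-\sqrt n$, which suffices for large $\kappa$. ∎

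## 6 Kinetic Algorithm in Individually Lipschitz Convex Case

Under A2$^{\rm SG}$, the choice $B=\Gamma I$ guards against the losses moving together in any direction of $\mathbb R^n$. The covariance of $F$ can be large in only a few such directions, and these can be learned.

**Theorem 3.** Assume A0, A1 and A2$^{\rm SG}$, and let $0<\epsilon\le1/2$. With $\widetilde O(n^2+n^{3/2}\sqrt{\kappa_\ell})$ expected queries, one can choose $B,A,T,J$ so that:

1. One application of $P^J$ costs $\widetilde O(n+\sqrt{\kappa_\ell})$ expected queries.
2. With probability at least $1-\epsilon$ over the choice, $\mathrm{TV}(pP^J,p_*)\le\epsilon$ for every law $p\le p_*/\epsilon$.

In particular, let $x\sim p_*$ and let $x'$ be the next state. Applying item 2 to $p_*$ conditioned on $E$ when $p_*(E)\ge\epsilon$ shows that
$$|\Pr(x\in E,\,x'\in E')-p_*(E)p_*(E')|\le\epsilon\quad\text{for all events }E,E' .$$
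Decorrelation in this sense costs a polylogarithmic number of passes whenever $\kappa_\ell\le n^2$.

*Proof.* Put $L=\sqrt{\kappa_\ell}/n$ and $\iota=\ln(n(1+\kappa_\ell)/\epsilon)$.

*Step 1: choice of $B$.* Let $S=F(x)-\phi$, with $x\sim p_*$ and $\phi$ as in the lift. This is the $r$-marginal of $\widehat p_*$ for $B=I$, so it is log-concave.

Let $k=\lceil C(n+\ln(1/\epsilon))\rceil$. Use Theorem 1 to draw $2k$ independent copies of $S$, each with total variation error at most $\epsilon/(4k)$. This has the stated cost, and outside an event of probability $\epsilon/2$ we may regard the copies as exact. Pair them, let $\omega_1,\dots,\omega_k$ be the differences, and put $\widehat\Sigma=k^{-1}\sum_j\omega_j\omega_j^\top$.

A one-dimensional log-concave law with standard deviation $s$ has density at most $1/s$. So for each direction $e$, the variable $|\langle e,\omega_1\rangle|$ exceeds a quarter of the standard deviation of $\langle e,\omega_1\rangle$ with probability at least $1/2$. Unions of two half-spaces have VC dimension $O(n)$. By uniform convergence, with probability at least $1-\epsilon/4$ all these events have empirical frequency at least $1/4$. In that case $\widehat\Sigma\succeq\operatorname{Cov}(S)/32$.

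Each $f_i(x)$ has Gaussian concentration at scale $L$, and each $\phi_i$ has exponential tails. So with probability at least $1-\epsilon/4$, all entries of all $\omega_j$ are at most $C(1+L)\iota$ in absolute value. If this check fails, reset $\widehat\Sigma=0$. Take
$$B=\big(\widehat\Sigma+(1+L)^2I\big)^{1/2},\qquad\text{so that}\qquad1+L\le|B_i|\le C(1+L)\iota .$$
Case (b) of Proposition 2 applies. Assume from now on that the good events above occur.

*Step 2: a Poincaré inequality for $\widehat p_*$.* Klartag [27] proved that a log-concave law on $\mathbb R^n$ has Poincaré constant at most $C\ln(2n)\|\operatorname{Cov}\|_{\rm op}$. Hence $r=B^{-1}S$ has Poincaré constant $C_r\le C\ln(2n)$.

Let $r'$ be $r$ plus an independent standard normal vector. The $\chi^2$ contraction of the heat flow [5, proof of Theorem 4] states that
$$\operatorname{Var}\mathbb E[h(r)\mid r']\le\frac{C_r}{1+C_r}\operatorname{Var}h(r).$$
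This extends to functions $h(x,r)$ by first conditioning on $r$. Given $r'$, the pair $(x,r)$ is $1$-strongly log-concave. Therefore
$$\operatorname{Var}h\le(1+C_r)\,\mathbb E\operatorname{Var}(h\mid r')\le C_*\,\mathbb E|\nabla h|^2,\qquad C_*=C\ln(2n).$$

*Step 3: one round.* Peyre's inequality [28], $W_2(\rho,q)\le2\|\rho-q\|_{\dot H^{-1}(q)}$, now gives $W_2^2(\widehat p,\widehat p_*)\le4C_*\chi^2(p\|p_*)$. On $[0,2]$ we have $\mathsf d(s,1)\ge(s-1)^2/4$. So every $p\le2p_*$ satisfies
$$W_2^2(\widehat p,\widehat p_*)\le16C_*\mathrm{KL}(p\|p_*).$$
With $T^2=32C_*$, Proposition 2 gives (4) for all such $p$.

*Step 4: iteration.* Take $A=C\iota$ and $J=\lceil2A^3/c_0\rceil$. Inequality (4) at $p=p_*$ gives $\mathrm{TV}(p_*P,p_*)\le2\sqrt\eta$. If $p\le2p_*$, then $pP\le2p_*P$, so $pP$ has mass at most $4\sqrt\eta$ above $2p_*$.

Redistribute this mass to obtain a law $p'\le2p_*$ with $\mathrm{TV}(p',pP)\le4\sqrt\eta$. The function $\mathsf d(\cdot,1)$ is increasing on $[1,\infty)$ and $\frac12$-Hölder on $[0,2]$. Hence
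$$\mathrm{KL}(p'\|p_*)\le\mathrm{KL}(pP\|p_*)+C\eta^{1/4}.$$
Making this replacement after every round, in the analysis only, we obtain for all $p\le2p_*$
$$\mathrm{TV}(pP^J,p_*)\le4J\sqrt\eta+\big(e^{-A}+CA^2\eta^{1/4}\big)^{1/2}\le\epsilon^2/2,$$
once the constant in $A$ is large.

For $p\le p_*/\epsilon$, apply this to $p_*$ and to $\epsilon p+(1-\epsilon)p_*\le2p_*$, and subtract. This proves item 2. The expected cost is at most $2JTn\Lambda=\widetilde O(n(1+L))$, which is item 1. ∎

## 7 Proofs of the Supporting Lemmas

### 7.1 Proof of Lemma 1

The function $s\mapsto s\lambda(s)$ is $2R$-Lipschitz, and hence so is $\vartheta$. For $s\sim N(0,2)$ we have $\mathbb Es_+^2=1$. Gaussian integration by parts gives
$$1-\mathbb E_\gamma\vartheta=\mathbb E[s(s-R)_+]=2\Pr(s>R)\le e^{-R^2/4}=e^{-4A}.$$

*A tail bound.* For every real $u$ we have $\mathsf d(s,t)\ge su-te^u$. Restrict the integral defining $\mathcal D$ to $\xi>R/2$ and $\zeta<0$, where $\lambda\ge1$, and take $u=\xi^2/4$. Since $\int_{\xi>R/2}e^{\xi^2/4}d\gamma\le e^{-R^2/16}=e^{-A}$, we obtain
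$$\mathbb E_\nu[\xi^2;\ \xi>R/2]\le8\mathcal D+8e^{-A}. \tag{7}$$

*Proof of (2).* Let $\xi\sim\nu$ and $\zeta\sim\gamma$ be independent. Use $s\ln(t/s)=t-s-\mathsf d(s,t)$, and exchange the two variables in the term containing $h(\zeta)$. This gives
$$\mathcal J+\mathbb E\xi=-\mathcal D+\mathbb E\big[(\xi-\zeta)-\lambda(\xi-\zeta)+\lambda(\zeta-\xi)\big]\le-\mathcal D+\mathbb E(\xi-\zeta-R)_+ .$$
Pointwise,
$$(\xi-\zeta-R)_+\le\frac{\xi^2}{2R}\mathbf 1_{\xi>R/2}+(-\zeta-R/2)_+ .$$
By (7) and $R\ge8$, the first term has mean at most $\frac12(\mathcal D+e^{-A})$. The second has mean at most $\frac12e^{-2A}$. This proves (2).

*Proof of (3).* Write $\Theta(\xi,\zeta)=\big(\sqrt{h(\xi)}-\sqrt{h(\zeta)}\big)^2$. Since $\mathsf d(s,t)\ge(\sqrt s-\sqrt t)^2$, symmetrization gives
$$\mathcal D\ge\frac18\iint_{|\xi-\zeta|\ge1/4}\Theta\,d\gamma\,d\gamma .$$
For any $\xi,\zeta$, the points $s$ at distance at least $1/4$ from both have $\gamma$-measure at least $1/2$. Average $\Theta(\xi,\zeta)\le2\Theta(\xi,s)+2\Theta(s,\zeta)$ over these points, and then integrate over $\xi$ and $\zeta$. The result is $\iint\Theta\,d\gamma\,d\gamma\le64\mathcal D$. By Cauchy–Schwarz,
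$$\int|h-1|\,d\gamma\le\iint|h(\xi)-h(\zeta)|\,d\gamma\,d\gamma\le16\sqrt{\mathcal D}.$$
Now $\vartheta(\xi)\le R(\xi_++1)$. This is at most $R^2$ for $\xi\le R/2$, and at most $2R\xi$ otherwise. Applying (7) to both $\nu$ and $\gamma$,
$$|\mathbb E_\nu\vartheta-\mathbb E_\gamma\vartheta|\le16R^2\sqrt{\mathcal D}+4R\sqrt{8\mathcal D+8e^{-A}} .$$
As $R^2=16A$, this implies (3). ∎

### 7.2 Proof of Lemma 2

*Regularity.* The bounds in this paragraph may depend on all parameters, including $d$. They serve only to justify limits.

The flow of $U_0$ is globally Lipschitz, and a collision raises $|v|$ by at most $|\zeta|$. Hence $\sup_{t\le T}(|Y_t|+|V_t|)$ has all moments.

The flow preserves the $\sigma$-finite measure $\mathfrak m=e^{-U_0(y)}dy\,\gamma(dv)$. Let $\mathsf K_i$ be the kernel of an event with index $i$. Resampling $\xi_i$ from $\gamma$ preserves $\mathfrak m$, so $\mathfrak m\mathsf K_i\le2\mathfrak m$. The density $h_t$ of $(Y_t,V_t)$ with respect to $\mathfrak m$ is bounded at $t=0$, and therefore $h_t\le e^{n\Lambda t}\sup h_0$. Together with the moment bounds, this keeps $\mathbb E\ln h_t$ and $H(\rho_t)$ bounded on $[0,T]$.

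In coordinates that move with the flow, $h_t$ solves a linear equation in $L^1(\mathfrak m)$ with bounded generator. It follows that the law of $(Y_t,V_t)$ is continuous in total variation. Finally, $Y_t$ has a density, so every $\phi_i$ is almost surely differentiable at $Y_t$.

*Entropy balance.* The chain rule for relative entropy gives
$$Q_\psi(\rho_t)+K_t^v=\mathbb E\ln h_t+\sum_i\mathbb E\,\psi(\phi_i(Y_t)).$$
At $t=0$ this is at most $Q_{\exp}(\widehat p)=\mathrm{KL}(p\|p_*)$.

For $\delta>0$, differentiation in the moving coordinates gives, for almost every $t$,
$$\frac d{dt}\mathbb E\ln(h_t+\delta)=\Lambda\sum_i\mathbb E\Big[(\mathsf K_i-\mathrm{Id})\Big(\ln(h_t+\delta)+\frac{h_t}{h_t+\delta}\Big)\Big].$$
Integrate in time and let $\delta\downarrow0$. The contribution of the fraction is at most $n\Lambda\int\mathbb E[\delta/(h_s+\delta)]\,ds$, which tends to zero. The logarithmic terms converge monotonically. Along the line $v+\mathbb Ru_i$, the function $h_s$ is proportional to $d\nu_{i,s}/d\gamma$. Therefore
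$$\mathbb E\ln h_t-\mathbb E\ln h_0\le\int_0^t\sum_i\mathbb E\big[b_i\mathcal J(\nu_{i,s})\big]\,ds .$$

Since $\psi'=a$ and $\dot Y=V$, we also have
$$\frac d{ds}\mathbb E\,\psi(\phi_i(Y_s))=\mathbb E[b_i\xi_i]=\mathbb E\big[b_i\,\mathbb E_{\nu_{i,s}}\xi\big].$$
Add the two contributions, apply (2), and use $b_i\le\Lambda$. ∎

### 7.3 Proof of Lemma 3

The mean acceleration of the process is
$$\alpha(y,v)=-\nabla U_0(y)-\sum_ia_i\vartheta(\xi_i)\nabla\phi_i(y),$$
which has at most linear growth.

Let $q$ be $\widehat p_*$ conditioned on the ball of radius $\varrho$ about the origin. Let $\Xi\sim\gamma$ be independent of the process, and let $\widetilde Y_t=Y_t+\delta\Xi$ have density $\widetilde\rho_t$. Define
$$D(t)=\tfrac12W_2^2(\widetilde\rho_t,q)=\tfrac12\mathbb E|\widetilde Y_t|^2+\tfrac12\mathbb E_q|y|^2-M(t),$$
where $M(t)$ is the largest value of $\mathbb E\langle\widetilde Y_t,Y'\rangle$ over couplings with $Y'\sim q$. We bound $D''$ from above.

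*Step 1: duality.* We use Brenier's theorem and its dual form [26, Chapter 2]:
$$M(t)=\min_\varphi\big\{\mathbb E\varphi(\widetilde Y_t)+\mathbb E_q\varphi^*\big\}.$$
The minimum is over convex $\varrho$-Lipschitz $\varphi$ with $\varphi(0)=0$. Since $\widetilde\rho_t>0$, the minimizer $\varphi_t$ is unique, and it is characterized by $\nabla\varphi_t(\widetilde Y_t)\sim q$. By Arzelà–Ascoli and this characterization, $\varphi_{t+h}\to\varphi_t$ locally uniformly as $h\to0$.

Put $\varphi^\delta(y)=\mathbb E\varphi(y+\delta\Xi)$. Its derivatives of orders one to three are bounded uniformly over the admissible $\varphi$. Those of $\varphi^\delta_{t+h}$ converge pointwise to those of $\varphi_t^\delta$.

*Step 2: a second-order expansion.* Dynkin's formula gives
$$\frac{d^2}{dt^2}\mathbb E\varphi^\delta(Y_t)=\mathbb E\big[V_t^\top\nabla^2\varphi^\delta(Y_t)V_t+\langle\nabla\varphi^\delta(Y_t),\alpha\rangle\big].$$
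By the regularity shown in Section 7.2, this is bounded and continuous in $t$, uniformly in $\varphi$.

Let $\bar v=\mathbb E[V_t\mid Y_t]$ and $\Sigma=\operatorname{Cov}(V_t\mid Y_t)$. Comparing Taylor expansions in $h$, we obtain, uniformly in $\varphi$,
$$\mathbb E\varphi(\widetilde Y_{t+h})=\mathbb E\varphi(\widetilde Y_t+h\bar v)+\frac{h^2}2\,\mathbb E\big[\operatorname{tr}\big(\Sigma\nabla^2\varphi^\delta(Y_t)\big)+\langle\nabla\varphi^\delta(Y_t),\alpha\rangle\big]+o(h^2).$$
Take $\varphi=\varphi_{t+h}$ and $Y'=\nabla\varphi_t(\widetilde Y_t)$. Young's inequality gives $\varphi(\widetilde Y_t+h\bar v)+\varphi^*(Y')\ge\langle\widetilde Y_t+h\bar v,Y'\rangle$. Hence
$$M(t+h)\ge M(t)+h\,\mathbb E\langle\bar v,Y'\rangle+\frac{h^2}2\,\mathbb E\big[\operatorname{tr}\big(\Sigma\nabla^2\varphi_t^\delta(Y_t)\big)+\langle Y',\alpha\rangle\big]+o(h^2). \tag{8}$$

The last two terms are $O(h^2)$ uniformly in $t$. So $M$ is semiconvex, $D$ is semiconcave, and (8) bounds $M''$ from below almost everywhere. At $t=0$ we have $\bar v=0$, which gives $D'(0+)\le0$. Consequently
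$$0\le D(T)\le D(0)+\int_0^T(T-t)D''(t)\,dt. \tag{9}$$

*Step 3: the entropy term.* Let $\mathsf H$ be the Alexandrov Hessian of $\varphi_t$ at $\widetilde Y_t$. The singular part of the Hessian of a convex function is nonnegative, so $\nabla^2\varphi_t^\delta(Y_t)\succeq\mathbb E[\mathsf H\mid Y_t]$.

McCann's change of variables formula [26, Theorem 4.8] states that $\widetilde\rho_t(\widetilde Y_t)=q(Y')\det\mathsf H$ almost surely. Hence $\mathbb E\ln\det\mathsf H=H(\widetilde\rho_t)-H(q)$. We also have
$$\operatorname{tr}(\Sigma\mathsf H)\ge d+n+\ln\det\Sigma+\ln\det\mathsf H,\qquad\mathbb E\big[|V_t|^2-d-n-\ln\det\Sigma\big]\le2K_t^v .$$
The first inequality is $s\ge1+\ln s$ applied to eigenvalues. The second holds because normal laws maximize entropy at a given covariance.

The second derivative of $\frac12\mathbb E|\widetilde Y_t|^2$ is $\mathbb E|V_t|^2+\mathbb E\langle Y_t,\alpha\rangle$. Combining these facts with (8), for almost every $t$,
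$$D''(t)\le2K_t^v-H(\widetilde\rho_t)+H(q)+\mathbb E\langle Y_t-Y',\alpha\rangle. \tag{10}$$

*Step 4: the force term.* Given $Y_t$, the point $Y'$ is independent of $V_t$. We may therefore replace $\vartheta(\xi_i)$ by $\theta_i\ge0$ in the last term of (10). Convexity of $U_0$ and of each $\phi_i$ gives
$$\mathbb E\langle Y_t-Y',\alpha\rangle\le\mathbb E\big[U_0(Y')-U_0(Y_t)\big]+\sum_i\mathbb E\big[a_i\theta_i\big(\phi_i(Y')-\phi_i(Y_t)\big)\big].$$
Now $\phi_i(Y_t)\ge\ln a_i$. For every real $s$ and every $\theta\ge0$, Young's inequality for the exponential gives
$$a_i\theta\,(s-\ln a_i)\le e^s-a_i+a_i(\theta\ln\theta-\theta+1)\le e^s-a_i+a_i(\theta-1)^2 .$$
Take $s=\phi_i(Y')$ and substitute into (10):
$$D''(t)\le2K_t^v+\mathcal E_t-Q_a(\rho_t)+\mathrm{KL}(q\|\widehat p_*)+\big[H(\rho_t)-H(\widetilde\rho_t)\big].$$

Insert this into (9). As $\delta\downarrow0$, the last bracket decreases to zero, and it is bounded uniformly in $t$ for $\delta\le1$. Then let $\varrho\to\infty$, so that $\mathrm{KL}(q\|\widehat p_*)\to0$ and $D(0)\to\frac12W_2^2(\widehat p,\widehat p_*)$. This proves the lemma. ∎

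## 8 Conclusion

For $n$ convex losses that are Lipschitz in mean square, dimension independent sampling costs $\sqrt{n\kappa}$ first-order queries up to logarithms. This replaces the $\kappa/\epsilon$ rate of [1] by an accelerated, high-accuracy rate, without smoothness or a warm start.

The lower bound does not settle the smaller class of individually Lipschitz losses, for which it gives only $\Omega(\sqrt{\kappa_\ell})$. For that class we obtain $\widetilde O(n+\sqrt{\kappa_\ell})$ after preprocessing and from a warm start. Whether the first sample can be produced at that cost remains open.
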